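# A Square-Root Law for Estimating Any Statistic from Sparse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation under heterophily needs class compatibilities, which must often be estimated from very few labeled nodes. Kumar P., Langton and Gatterbauer do this by combining labels along paths, an idea they call algebraic amplification. How much can any way of combining labels save? We show that it saves at most a square root, for every statistic. Labeled nodes are independent draws from a known distribution, and the labeling is worst-case. If a statistic of a $k$-class labeling can be estimated from $s$ labels, then it is determined, up to a factor 4 in accuracy, by $k^{O(s)}$ fixed averages over single nodes, and $O(s^2\log k)$ labels suffice to measure them all. This characterizes label complexity up to a square and a factor $\log k$, independently of the number of nodes. The exponent 2 is optimal.

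It follows that on every hypergraph of fixed order, estimating compatibilities takes at least the square root of the labels needed to recover the nodes' neighborhood label counts, up to constants and a change of accuracy. Graphs whose maximum degree is within a constant factor of the average always achieve this saving, in polynomial time. For compatibilities among triples there may be no saving. Moreover, if noisy 3-XOR is hard, polynomial-time estimators for triples cannot manage with $o(n^{2/3})$ labels, even on instances where a constant number suffices.

## 1 Introduction

To classify the nodes of a graph in which unlike classes attract, one needs to know how often each class is adjacent to each other class. Kumar P., Langton and Gatterbauer [1] estimate these *compatibilities* from the same few labels that are later propagated. They count paths between labeled nodes and compare the result with the neighbor frequencies of the fully labeled graph. Their experiments succeed with very few labels, and they propose *algebraic amplification* as a general way to strengthen sparse signals.

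**Example 1.1 (Partners).** Suppose $n$ users are matched in pairs. Learning the class of most users' partners takes $\Omega(n)$ labels. Learning how often partners share a class takes only $O(\sqrt n)$ random labels, because such a sample already contains many complete pairs.

Here combining labels saves a square root. One might hope that longer paths, larger motifs or neural networks could save much more on suitable graphs.

**Problem 1.2 (Limits of amplification).** Given any statistic of an unknown labeling, how many random labels are needed to estimate it? How much can an arbitrary estimator gain over averages that use one labeled node at a time?

**Our contribution.** We attach to each statistic a dimension $D$, which is the cost of determining it from such averages. Suppressing constants and changes of accuracy, we prove the following.

1. *Every statistic* has label complexity between $\sqrt{D/\log k}$ and $D$ (Theorem 3.2). Both ends are attained (Corollary 4.5).
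2. For *compatibilities of any fixed order*, estimation needs at least the square root of the labels needed to recover the neighborhood label counts (Theorem 4.2).
3. For *pairs*, with uniform sampling and a bounded ratio of maximum to average degree, a polynomial-time estimator always attains this square root (Theorem 4.3).
4. For *triples*, the saving can vanish, and bounded-degree polynomial estimators can be exponentially suboptimal (Theorem 4.4). If noisy 3-XOR is hard, efficient estimators cannot improve on counting fully labeled triples, even where a constant number of labels suffices (Theorem 4.7).

**Summary of approach.** The main step turns any test on $s$ samples into a score on one sample (Lemma 3.3). The usual hybrid argument produces a score with signal-to-noise ratio of order $1/s$. We sum all hybrids and average each over the subsamples of a pool of $O(s)$ labels. This raises the ratio to order $1/\sqrt s$. Since the pool is small, its labels can be guessed, which leaves $k^{O(s)}$ scores that serve all labelings at once.

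**Outline.** Section 2 gives the model and earlier work. Section 3 states the general law, and Section 4 applies it to compatibilities. All proofs are in the appendix.

## 2 Formal setup and related work

A *labeling* of $n$ nodes with $k\ge2$ classes is a row-stochastic $n\times k$ matrix $Y$. It is *hard* if each row $Y_i$ is a standard basis vector. Fix a known distribution $p$ on the nodes. One *label* is a draw $(i,c)$ from $P_Y(i,c)=p_iY_{ic}$, and draws are independent. We write $Pg$ for the mean of $g$ under $P$. Logarithms are natural.

A *statistic* is any map $F$ from a set $\mathcal Y$ of labelings to a metric space. Both $F$ and $\mathcal Y$ may depend on a known graph. Two labelings are *$\varepsilon$-far* if their values are more than $\varepsilon$ apart. We use two complexities, either of which may be infinite.

- $s_\varepsilon(F)$ is the least $s\ge1$ for which some estimator, given $s$ labels, is within $\varepsilon$ of $F(Y)$ with probability at least $9/10$, for every $Y\in\mathcal Y$.
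- $e_\varepsilon(F)$ is the least $s\ge1$ for which some test, given $s$ labels from each of $Y,Y'\in\mathcal Y$, accepts with probability at least $4/5$ if $Y=Y'$, and at most $1/5$ if they are $\varepsilon$-far. The two samples are independent.

### 2.1 Compatibility estimation

The myopic estimator of [1] counts edges with two labeled ends. It is close to the Horvitz–Thompson estimators of graph totals [2], recently applied to homophily [3]. The distant estimator of [1] also uses longer paths, and its consistency argument relies on a random graph model.

**Contrast to this work.** We assume no model for the graph or the labeling, and our lower bounds in Theorems 3.2 and 4.2 cover all estimators. We use independent draws, whereas the experiments in [1] stratify by class.

### 2.2 Sample-based testing and statistical queries

Goldreich and Ron [4] study property testers that see only random positions. Blais and Yoshida [5] show that the properties testable with a *constant* number of samples are essentially those determined by label frequencies on a constant number of parts.

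The closest quantitative result we know is by Feldman and Ghazi [6]. For distributions of bounded density, they simulate a query on $s$ samples by exponentially many one-sample queries of tolerance about $1/s$. Measuring these takes order $s^3$ samples. Reductions from learning to refutation [7, 8] likewise lose a factor $s$ in advantage through Yao's hybrid argument [9].

**Contrast to this work.** Our characterization holds at every sample size and has the optimal exponent 2. We borrow hybrids from this literature, along with the idea of drawing auxiliary samples from a reference distribution. Our variance calculation uses Hoeffding's decomposition [10], and the stabilizing effect of subsample averaging is known from bagging [11]. The new step is that a pool of only $O(s)$ samples controls all hybrids together.

### 2.3 Other square-root phenomena

Kong and Valiant [12] estimate the accuracy of linear prediction with isotropic covariates from the square root of the samples needed for learning. Gerber and Polyanskiy [13] find a quadratic relation between testing and estimation in several nonparametric classes. Gerber, Han and Polyanskiy [14] show that tests built from learned classifiers are nearly optimal in such classes. Babai and Kimmel [15] prove an analogous square-root bound for simultaneous communication.

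**Contrast to this work.** Theorem 3.2 needs no structure in $F$ or $\mathcal Y$.

## 3 Properties of Estimation from Sparse Labels

### 3.1 Resolving a statistic by averages

A *score* is a function $g:[n]\times[k]\to[-1,1]$. Define
$$\operatorname{gap}(g;Y,Y')=P_Y(g-g^2)-P_{Y'}(g+g^2).$$
This is the difference of the two means, less a penalty for noise. A gap of $\gamma$ is visible in the average of $g$ over $O(1/\gamma)$ labels.

**Definition 3.1 (Averaging dimension).** A finite nonempty family $\mathcal G$ of scores *resolves $F$ at accuracy $\varepsilon$ with margin $\gamma\in(0,1]$* if every ordered $\varepsilon$-far pair has $\operatorname{gap}(g;Y,Y')\ge\gamma$ for some $g\in\mathcal G$. Let $D_\varepsilon(F)$ be the infimum of $\log(2|\mathcal G|)/\gamma$ over such families and margins.

The definition involves no estimator, and no interaction between two labeled nodes.

**Theorem 3.2 (Square-root law).** *There is an absolute constant $C$ such that, for all $n,k,p,\mathcal Y,F$ and $\varepsilon\ge0$,*
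$$s_\varepsilon(F)\le 11\,D_\varepsilon(F),\qquad D_\varepsilon(F)\le C\,e_\varepsilon(F)^2\log k,\qquad e_{4\varepsilon}(F)\le s_\varepsilon(F).$$
*In particular,*
$$\sqrt{\frac{D_{4\varepsilon}(F)}{C\log k}}\ \le\ s_\varepsilon(F)\ \le\ 11\,D_\varepsilon(F).$$
*If $s=e_\varepsilon(F)$ is finite, the second inequality is witnessed by $k^{O(s)}$ scores with margin $\Omega(1/s)$.*

Taking $F$ two-valued and $\varepsilon=0$ covers every promise problem about labelings, including every sample-based property test, with no loss of accuracy.

The theorem also gives $s_\varepsilon=O(e_\varepsilon^2\log k)$. Take $F(Y)=Y$, under any metric. Then on any class of labelings, *learning* the labeling costs at most order $\log k$ times the square of the cost of *testing whether two labelings coincide*.

### 3.2 Linearizing an arbitrary test

Let $\mu,\nu$ be distributions on a finite set $\mathcal Z$, and let $\phi:\mathcal Z^s\to[0,1]$ be symmetric. Draw independent pools $A\sim\mu^L$ and $B\sim\nu^L$. For $t\in[s]$, let $h_t(z)$ be the average of $\phi(z,A_I,B_J)$ over all $I,J\subseteq[L]$ with $|I|=t-1$ and $|J|=s-t$. Put
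$$h=h_1+\dots+h_s.$$
This function takes values in $[0,s]$. It depends on $\mu$ and $\nu$ only through the pools.

**Lemma 3.3 (Linearization).** *Let $\delta=\mu^s\phi-\nu^s\phi$ and $L\ge4s$. With expectations over the pools,*
$$\mathbb E\operatorname{Var}_\mu h\le s,\qquad \mathbb E\operatorname{Var}_\nu h\le s,\qquad \mathbb E(\mu h-\nu h-\delta)^2\le \frac{9s}{L}.$$

Suppose $\phi$ separates $\mu$ from $\nu$ with constant advantage. The lemma says that $O(s)$ samples suffice to learn a score whose average over $O(s)$ fresh samples also separates them.

## 4 Compatibility Estimation

A *weighted hypergraph of order $r\ge2$* is a symmetric nonnegative tensor $W$ on $[n]^r$ that vanishes on repeated indices and has total mass 1. Define
$$N_i(Y)=\sum_{i_2,\dots,i_r}W_{i\,i_2\dots i_r}\,Y_{i_2}\otimes\cdots\otimes Y_{i_r},\qquad M(Y)=\sum_iY_i\otimes N_i(Y).$$
For graphs, $N=WY$ holds the label counts in each neighborhood. The matrix $M=Y^{\mathsf T}WY$ holds the class-to-class counts, and normalizing its rows gives the neighbor frequencies of [1].

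We measure errors in the entrywise $\ell_1$ norm. Over all hard labelings, put
$$\mathrm{Est}_\varepsilon=s_\varepsilon(M),\qquad \mathrm{Prop}_\varepsilon=s_\varepsilon(N).$$
Thus $\mathrm{Prop}$ is the cost of reproducing one round of neighbor aggregation on the fully labeled graph. It does not measure classification accuracy.

Let $d_i=\sum_{i_2,\dots,i_r}W_{i\,i_2\dots i_r}$. Put $\kappa=n\max_id_i$ and $\kappa_2=n\sum_id_i^2$, so that $1\le\kappa_2\le\kappa$. In this section $p$ is uniform unless stated otherwise.

### 4.1 Baseline: myopic estimation

**Proposition 4.1.** *For fixed $r,k,\varepsilon>0$ and bounded $\kappa_2$, the rescaled count of fully labeled hyperedges estimates $M$ within $\varepsilon$ from $O(n^{1-1/r})$ labels. This holds for all labelings, hard or not.*

This is the familiar birthday bound (compare [4]).

### 4.2 Estimation versus propagation

**Theorem 4.2 (All orders).** *For each $r,k$ there is $C=C(r,k)$ such that every weighted hypergraph of order $r$ and every $\varepsilon\in(0,1/2]$ satisfy*
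$$\mathrm{Prop}_{C\varepsilon}\le C\varepsilon^{-5}\,\mathrm{Est}_\varepsilon^2,\qquad \mathrm{Est}_{9\varepsilon}\le C\big(\mathrm{Prop}_\varepsilon+\kappa_2/\varepsilon^2\big).$$
*The first inequality holds for every sampling distribution $p$.*

The tensor $M$ has only $k^r$ entries, while $N$ describes every node. Still, any method for estimating $M$ implies a method for estimating $N$ from quadratically many labels.

### 4.3 Pairs: the full square root

**Theorem 4.3 (Graphs).** *Let $r=2$, $\varepsilon\in(0,1/2]$ and $s\ge\sqrt{3\kappa\,\mathrm{Prop}_\varepsilon}/\varepsilon$. From $W$ and $s$, one can compute in polynomial time an estimator that uses $2s$ labels and is a weighted sum over pairs of labeled nodes. For every hard labeling, it estimates $M$ within $O(k^2\sqrt{\kappa\varepsilon})$ with probability at least $9/10$.*

For bounded $\kappa$ and $k$, Theorems 4.2 and 4.3 show that $\mathrm{Est}$ is the square root of $\mathrm{Prop}$, up to a change of accuracy and factors depending on it. Example 1.1 therefore describes all such graphs. The path summaries of [1] are also weighted sums over pairs, though with different weights.

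### 4.4 Triples: no saving

For $k=2$, write the labels as signs. The *parity* of a hard labeling is the $W$-average of the product of the labels on a hyperedge. It is a signed sum of the entries of $M$.

**Theorem 4.4.** *Let $k=2$ and $q\ge3$. Take as nodes the $n=2^q-1$ nonzero vectors of $\mathbb F_2^q$, and let $W$ be uniform on triples that sum to zero.*

1. *For $\varepsilon\in(0,1/2]$, both $\mathrm{Est}_\varepsilon$ and $\mathrm{Prop}_\varepsilon$ are at least $q-1$. These two quantities and $D_\varepsilon(M)$ are all $O(q/\varepsilon^2)$.*
2. *Suppose an estimator of the parity is, for each list of sampled nodes, a polynomial of degree at most $\ell$ in their labels. If its mean squared error is at most $1/4$ on every hard labeling, it uses at least $(n/9)^{1/\ell}$ labels.*

This hypergraph is the linearity test of [16], and the first part adapts its standard analysis (see also [4]).

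**Corollary 4.5 (Sharpness).** *For $k=2$ and sufficiently small fixed $\varepsilon>0$, there are statistics with $D_{4\varepsilon}=\Theta(s_\varepsilon^2)$ and statistics with $D_\varepsilon=\Theta(s_\varepsilon)$. In both cases $s_\varepsilon$ can be arbitrarily large.*

### 4.5 Complexity analysis

**Assumption 4.6 (Noisy 3-XOR).** Fix any constant $\Delta>0$. Include each triple $e$ of $n$ variables independently with probability $\Delta/n^2$, and give it a sign $b_e$. In the *null* case, the signs are independent and uniform. In the *planted* case, $b_e=\xi_e\prod_{i\in e}x_i$, where $x\in\{\pm1\}^n$ is uniform and the $\xi_e$ are independent signs of mean $1/2$. Then every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.

This is a standard type of average-case assumption [17, 18]. We use it only in the next theorem.

**Theorem 4.7.** *There is an absolute constant $s_0$ for which Assumption 4.6 implies the following. Consider $k=2$ and the hypergraphs of order 3 with $\kappa_2\le2$ and $\mathrm{Est}_{1/5}\le s_0$. No randomized polynomial-time algorithm, given $W$ and $o(n^{2/3})$ labels, estimates $M$ within $1/5$ with probability at least $9/10$ for all these hypergraphs and all hard labelings.*

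By Proposition 4.1, the bound $n^{2/3}$ is tight.

## 5 Conclusions

Combining labels can save a square root over averaging them, and for a fixed number of classes it can never save more. Pairwise compatibilities achieve this saving efficiently on every graph of bounded degree ratio. For triples the saving can disappear, and under a standard assumption efficient estimation can be as costly as myopic counting.

We have not optimized constants, and the general estimator in Theorem 3.2 is not efficient. A natural next question is whether scores on $r$ labeled nodes always reduce the exponent from $2$ to $1+1/r$.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

For $0\le t\le s$, let $U_t$ be the average of $\phi(A_I,B_J)$ over $|I|=t$ and $|J|=s-t$.

Fix $t\ge1$. Under $\mu^t\times\nu^{s-t}$, Hoeffding's decomposition reads
$$\phi(Z,Z')=\sum_{I\subseteq[t],\,J\subseteq[s-t]}\phi_{|I|,|J|}(Z_I,Z'_J),$$
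where each kernel $\phi_{ab}$ has mean zero in each argument. Terms with different index sets are therefore orthogonal. Put $w_{ab}=\binom ta\binom{s-t}b\mathbb E\phi_{ab}^2$. Then
$$\sum_{(a,b)\ne(0,0)}w_{ab}=\operatorname{Var}\phi\le\tfrac14.$$

Let $\bar\phi_{ab}$ be the average of $\phi_{ab}(A_I,B_J)$ over $|I|=a$ and $|J|=b$. These averages are orthogonal, with second moments $\mathbb E\phi_{ab}^2/\big(\binom La\binom Lb\big)$. Moreover,
$$U_t=\sum_{a,b}\binom ta\binom{s-t}b\bar\phi_{ab},\qquad \mu h_t=\sum_{a,b}\binom{t-1}a\binom{s-t}b\bar\phi_{ab}.$$
We use $\binom ta-\binom{t-1}a=\binom{t-1}{a-1}=\frac at\binom ta$, together with $\binom ta/\binom La\le(t/L)^a$ and $\binom{s-t}b\le\binom Lb$. Since $t/L\le1/4$ and $a^2\le4^{a-1}$,
$$\mathbb E(U_t-\mu h_t)^2\le\sum_{a\ge1,\,b}\frac{a^2}{t^2}\Big(\frac tL\Big)^aw_{ab}\le\frac1{4tL}.\tag{1}$$

Next, $h_t(z)-\mu h_t$ consists of the terms that contain $z$. Its $(a,b)$ term is $\binom{t-1}{a-1}\binom{s-t}b$ times the average of $\phi_{ab}(z,A_I,B_J)$ over $|I|=a-1$ and $|J|=b$. For an independent $z\sim\mu$, orthogonality gives
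$$\mathbb E\operatorname{Var}_\mu h_t=\sum_{a\ge1,\,b}\frac at\,w_{ab}\,\frac{\binom{t-1}{a-1}\binom{s-t}b}{\binom L{a-1}\binom Lb}\le\sum_{a\ge1,\,b}\frac at\,4^{1-a}w_{ab}\le\frac1{4t}.\tag{2}$$
By Minkowski's inequality,
$$(\mathbb E\operatorname{Var}_\mu h)^{1/2}\le\sum_{t=1}^s\frac1{2\sqrt t}\le\sqrt s.$$

Now exchange the roles of the two pools. Then (1) holds for $U_{t-1}-\nu h_t$, and (2) holds for $\operatorname{Var}_\nu h_t$, with $s-t+1$ in place of $t$ on the right. This proves the second variance bound.

Finally, the $U_t$ telescope:
$$\mu h-\nu h-\delta=(U_s-U_0-\delta)+\sum_t(\mu h_t-U_t)-\sum_t(\nu h_t-U_{t-1}).$$
By (1) and its counterpart, each sum has $L^2$ norm at most $\sqrt{s/L}$. The expansion of $U_s$ gives $\operatorname{Var}U_s\le s/(4L)$, and the same holds for $U_0$. Since $\mathbb E(U_s-U_0)=\delta$, the first term also has norm at most $\sqrt{s/L}$. ∎

### A.2 Proof of Theorem 3.2

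**First inequality.** Let $\mathcal G$ resolve $F$ with margin $\gamma$, and let $\hat P$ be the empirical distribution of $m$ labels. Call $Y\in\mathcal Y$ *plausible* if
$$|\hat Pg-P_Yg|<P_Yg^2+\gamma/2\qquad\text{for all }g\in\mathcal G.$$
Two plausible labelings have every gap below $\gamma$, so they are not $\varepsilon$-far. Output the value of $F$ at any plausible labeling.

For $|u|\le1$ we have $e^u\le1+u+u^2$, so $P_Ye^{\pm g}\le\exp(\pm P_Yg+P_Yg^2)$. By Markov's inequality, the true labeling is implausible with probability at most $2|\mathcal G|e^{-m\gamma/2}$. Hence $m=\lceil2\log(20|\mathcal G|)/\gamma\rceil$ suffices. This is at most $11\log(2|\mathcal G|)/\gamma$.

**Third inequality.** Run the estimator on both samples, and accept if the outputs are within $2\varepsilon$. Both runs succeed with probability at least $4/5$, and then the answer is correct.

**Second inequality.** Fix a test that uses $s=e_\varepsilon(F)$ labels per side.

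*Step 1: a score for one pair.* Let $Y,Y'$ be $\varepsilon$-far, and put $\mu=P_Y$ and $\nu=P_{Y'}$. Let $\phi_T(z)$ be the test's acceptance probability when its first sample is $T$ and its second is a random permutation of $z$. Put $\delta_T=\mu^s\phi_T-\nu^s\phi_T$.

For $T\sim\mu^s$ we have $\mathbb E\delta_T\ge3/5$ and $\delta_T\le1$. So $\delta_T\ge1/5$ with probability at least $1/2$.

Apply Lemma 3.3 to $\phi_T$ with $L=3600s$. Given $T$, each of the events
$$|\mu h-\nu h-\delta_T|>\tfrac1{10},\qquad \operatorname{Var}_\mu h+\operatorname{Var}_\nu h>8s$$
has probability at most $1/4$. So with probability at least $1/4$ over $(T,A,B)$, we have $0.1\le\mu h-\nu h\le1.1$ and the two variances sum to at most $8s$.

On this event, let $j\in\{0,\dots,s\}$ be an integer nearest to $(\mu h+\nu h)/2$. Then
$$\mu(h-j)^2+\nu(h-j)^2\le8s+2(1.05)^2\le11s.$$
The score $g=(h-j)/(220s)$ therefore satisfies
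$$\operatorname{gap}(g;Y,Y')\ge\frac1{2200s}-\frac{11s}{(220s)^2}=2\gamma,\qquad\text{where }\gamma:=\frac1{8800s}.$$

*Step 2: guessing the labels.* The score $g$ is a fixed function of $j$ and of the $7201s$ labels in $(T,A,B)$. Let $Q$ be its law when the nodes are drawn from $p$, their classes are uniform, and $j$ is uniform, all independently. This law does not depend on $Y$ or $Y'$.

Each $P_Y$ has density at most $k$ with respect to such a guessed label. Hence every $\varepsilon$-far pair satisfies
$$Q\{\operatorname{gap}(g;Y,Y')\ge2\gamma\}\ge\eta:=\frac{k^{-7201s}}{4(s+1)}.$$
With $\psi(u)=\max(u-\gamma,0)$, it follows that $\mathbb E_Q\,\psi(\operatorname{gap}(g;Y,Y'))\ge\eta\gamma$.

*Step 3: one family for all pairs.* Draw $g_1,\dots,g_m$ independently from $Q$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Symmetrization and the contraction principle [19] for the 1-Lipschitz function $\psi$ give
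$$\mathbb E\sup_{Y,Y'}\Big[\mathbb E_Q\,\psi(\operatorname{gap}(g;Y,Y'))-\frac1m\sum_l\psi(\operatorname{gap}(g_l;Y,Y'))\Big]\le\frac2m\,\mathbb E\sup_{Y,Y'}\sum_l\sigma_l\operatorname{gap}(g_l;Y,Y').$$
Since the entries of $Y$ and $Y'$ lie in $[0,1]$, the last supremum is at most
$$\sum_{i,c}p_i\Big(\Big|\sum_l\sigma_l(g_l-g_l^2)(i,c)\Big|+\Big|\sum_l\sigma_l(g_l+g_l^2)(i,c)\Big|\Big).$$
Its expectation is at most $4k\sqrt m$. The expected uniform deviation is thus at most $8k/\sqrt m$.

Take $m=\lceil(9k/(\eta\gamma))^2\rceil$. Some outcome then has uniform deviation below $\eta\gamma$. For this outcome, every $\varepsilon$-far pair has $\psi(\operatorname{gap}(g_l;Y,Y'))>0$ for some $l$. The scores therefore resolve $F$ with margin $\gamma$. Since $\log(2m)=O(s\log k)$, we get $D_\varepsilon(F)=O(s^2\log k)$. ∎

## B Proofs for Section 4

We use two standard facts.

**Confidence.** An estimator with error $\varepsilon$ and success probability $2/3$ yields one with error $3\varepsilon$ and success probability $1-\eta$. Run it $O(\log(1/\eta))$ times, and return an output within $2\varepsilon$ of more than half the outputs.

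**Packing.** If $K$ hard labelings use only classes 1 and 2 and are pairwise $2\varepsilon$-far, then $K\le2^{s_\varepsilon+1}$. To see this, feed the estimator uniformly guessed classes from $\{1,2\}$. It lands within $\varepsilon$ of each of the $K$ values with probability at least $0.9\cdot2^{-s_\varepsilon}$, and these events are disjoint.

### B.1 Proof of Proposition 4.1

Average $n^rW_{i_1\dots i_r}\,e_{c_1}\otimes\cdots\otimes e_{c_r}$ over ordered $r$-tuples of distinct draws, where $e_c$ is a standard basis vector. This is unbiased for $M$.

Let $W^{(j)}$ be the marginal of $W$ on $j$ indices. Given $j$ of its draws, the kernel's conditional mean has $\ell_1$ norm $n^jW^{(j)}_{i_1\dots i_j}$. The second moment of this norm is $n^j\sum(W^{(j)})^2\le n^j\sum_id_i^2=\kappa_2n^{j-1}$.

By the variance formula for U-statistics [10], for $s\ge2r$ the variances of the entries sum to $O_r\big(\kappa_2\sum_{j=1}^rn^{j-1}/s^j\big)$. This is as small as we like when $s$ is a large multiple of $n^{1-1/r}$. ∎

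### B.2 Proof of Theorem 4.2

Write $\bar M$ for the statistic $M$ on all labelings, hard or not.

**Lemma B.1.** *There is $C_0=C_0(r,k)$ such that $D_{C_0\varepsilon}(N)\le D_\varepsilon(\bar M)$ for every $W$ and $p$.*

*Proof.* For a labeling $X$ and $t\in[0,1]$, put $Y^t=tY+(1-t)X$ and $Y'^t=tY'+(1-t)X$. Then
$$\operatorname{gap}(g;Y^t,Y'^t)=t\operatorname{gap}(g;Y,Y')-2(1-t)P_Xg^2.$$
So a score with gap at least $\gamma$ on a mixed pair has gap at least $\gamma$ on $(Y,Y')$. It remains to show that if $\|M(Y^t)-M(Y'^t)\|_1\le\varepsilon$ for all $X$ and $t$, then $\|N(Y)-N(Y')\|_1\le C_0\varepsilon$.

Identify symmetric tensors with homogeneous polynomials in $u\in\mathbb R^k$, and put $E_i=N_i(Y)-N_i(Y')$. Expand $M(Y^t)-M(Y'^t)$ in the basis $t^{r-j}(1-t)^j$. The coefficient for $j=1$ is
$$r\sum_i\langle X_i,u\rangle E_i(u).$$
By interpolation at $r+1$ values of $t$, its norm is $O_r(\varepsilon)$.

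Let $X$ have class 1 on a set $S$ and class 2 elsewhere, and subtract the case $S=\emptyset$. This shows that $(u_1-u_2)\sum_{i\in S}E_i(u)$ has norm $O_r(\varepsilon)$. Multiplication by $u_1-u_2$ is an injective linear map on a finite-dimensional space determined by $r$ and $k$. Hence $\|\sum_{i\in S}E_i\|_1=O_{r,k}(\varepsilon)$ for every $S$.

For each of the $k^{r-1}$ coordinates, take $S$ to be the nodes where that coordinate of $E_i$ is positive, and then those where it is negative. Summing gives $\sum_i\|E_i\|_1=O_{r,k}(\varepsilon)$. ∎

**First inequality.** Let $s=\mathrm{Est}_\varepsilon$. Raise the success probability to $1-\varepsilon$, and replace the output by an $\ell_1$-nearest probability tensor. The resulting estimator uses $O(s\log(1/\varepsilon))$ labels. On hard labelings its expected error is at most $6\varepsilon+2\varepsilon=8\varepsilon$.

Given draws from a general $Y$, overwrite the class of each repeated node by its first observed class. The result is distributed as a sample from a random hard labeling with independent rows of means $Y_i$. Since $W$ vanishes on repeated indices, the mean of $M$ over this random labeling is $M(Y)$. So the estimator's mean is within $8\varepsilon$ of $M(Y)$.

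The average of $b$ independent runs has expected $\ell_1$ deviation at most $\sqrt{k^r/b}$. Taking $b=\lceil100k^r/\varepsilon^2\rceil$ gives
$$s_{9\varepsilon}(\bar M)=O_{r,k}\big(s\,\varepsilon^{-2}\log(1/\varepsilon)\big).$$
Theorem 3.2 and Lemma B.1 now give
$$\mathrm{Prop}_{36C_0\varepsilon}\le11D_{36C_0\varepsilon}(N)\le11D_{36\varepsilon}(\bar M)=O_{r,k}(\varepsilon^{-5}s^2).$$

**Second inequality.** Estimate $N$, and replace the estimate by a nearest $N(\hat Y)$ with $\hat Y$ hard. With probability at least $9/10$ its error is at most $2\varepsilon$.

Average $n\,e_c\otimes N_i(\hat Y)$ over $b$ fresh labels $(i,c)$. The mean is $\sum_iY_i\otimes N_i(\hat Y)$, which is then within $2\varepsilon$ of $M(Y)$. Since $\|N_i(\hat Y)\|_1=d_i$, the expected $\ell_1$ deviation is at most $\sqrt{k^r\kappa_2/b}$. For $b=\lceil100k^r\kappa_2/\varepsilon^2\rceil$, the total error is at most $3\varepsilon$ with probability at least $4/5$. Apply the confidence fact. ∎

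### B.3 Proof of Theorem 4.3

Put $m=\mathrm{Prop}_\varepsilon$, $\zeta=\sqrt{\kappa\varepsilon}$ and $\|A\|_\square=\max_{x,x'\in\{\pm1\}^n}x^{\mathsf T}Ax'$. We first show that
$$\Lambda:=\min_B\Big\{\|W-B\|_\square+\frac ns\|B\|_F\Big\}\le5\zeta.\tag{3}$$

*A net.* For two-class labelings with sign vectors $x,x'$, the distance between the values of $N$ is $\|Wx-Wx'\|_1$. By the packing fact, the set $\{Wx:x\in\{\pm1\}^n\}$ contains a $2\varepsilon$-net in $\ell_1$ of size at most $2^{m+1}$. Its elements have $\ell_1$ norm at most 1 and entries at most $\kappa/n$ in absolute value. So each $Wx$ equals $v+v'$, where $v$ is in the net and
$$\|v\|_2^2\le\kappa/n,\qquad\|v'\|_2^2\le4\kappa\varepsilon/n.$$

*Duality.* By norm duality, $\Lambda=\langle W,R\rangle$ for some $R$ in the convex hull of the sign matrices $xx'^{\mathsf T}$ with $\|R\|_F\le n/s$. Write $R=UV^{\mathsf T}$, where $U$ and $V$ have unit rows.

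Let $\Pi$ project onto the eigenvectors of $U^{\mathsf T}U$ with eigenvalues above $\theta=\kappa n/(\varepsilon s^2)$. Then $\theta\|V\Pi\|_F^2\le\|R\|_F^2$. Since $\|W\|_{\rm op}\le\kappa/n$,
$$|\langle W,U\Pi V^{\mathsf T}\rangle|\le\frac\kappa n\cdot\sqrt n\cdot\frac n{s\sqrt\theta}=\zeta.$$

For a standard Gaussian vector $\xi$, put $a=U(I-\Pi)\xi$ and $x=\operatorname{sign}(V\xi)$. Then $\operatorname{Cov}(a)\preceq\theta I$ and $\mathbb E\|a\|_2^2\le n$. Split $Wx=v+v'$, and bound $a^{\mathsf T}v$ by the Gaussian maximum over the net:
$$\sqrt{2/\pi}\,\langle W,U(I-\Pi)V^{\mathsf T}\rangle=\mathbb E\,a^{\mathsf T}Wx\le\sqrt{3m\theta\kappa/n}+2\zeta\le3\zeta.$$
The last step uses the assumed bound on $s$. Since $1+3\sqrt{\pi/2}<5$, this proves (3).

*The estimator.* The semidefinite relaxation of $\|\cdot\|_\square$ lies between that norm and $1.8$ times it [20]. A semidefinite program therefore finds $B$ with $\alpha+\beta\le10\zeta$, where $\alpha=\|W-B\|_\square$ and $\beta=\frac ns\|B\|_F$.

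Let $u,v$ be the indicator vectors of two classes. From one batch of $s$ labels form $\hat u=\frac ns\sum_tu_{i_t}e_{i_t}$, and from a second batch form $\hat v$. These vectors are independent and unbiased, with covariances at most $\frac nsI$. Each coordinate has expected absolute error at most 2. We estimate $u^{\mathsf T}Wv$ by $\hat u^{\mathsf T}B\hat v$. The error is
$$u^{\mathsf T}(B-W)v+(\hat u-u)^{\mathsf T}Bv+u^{\mathsf T}B(\hat v-v)+(\hat u-u)^{\mathsf T}B(\hat v-v).$$
The first and last terms have expected absolute values at most $\alpha$ and $\beta$. Splitting $B=(B-W)+W$ bounds each middle term by $2\alpha+\sqrt{\kappa/s}$. As $s\ge1/\varepsilon$, the total is at most $52\zeta$. Sum over the $k^2$ entries and apply Markov's inequality. ∎

### B.4 Proof of Theorem 4.4

*Upper bounds.* Extend functions $u,v,w$ with values in $[-1,1]$ by zero at the origin. Write $W(u,v,w)$ for the trilinear form of $W$. Fourier expansion and Parseval's identity give
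$$|W(u,v,w)|=\frac{4^q}{n(n-1)}\Big|\sum_\chi\hat u(\chi)\hat v(\chi)\hat w(\chi)\Big|\le2\max_\chi|\hat u(\chi)|.$$
The same bound holds with $v$ or $w$ in place of $u$.

Let $f$ be the difference of the first columns of $Y$ and $Y'$. Changing one argument at a time shows that both $M$ and $N$ change by at most $48\max_\chi|\hat f(\chi)|$. Put $\lambda=\varepsilon/192$. The $2^{q+1}$ scores $\pm\lambda\chi(i)\mathbf 1[c=1]$ thus resolve both statistics with margin $\lambda\varepsilon/48-2\lambda^2=2\lambda^2$. So both dimensions are $O(q/\varepsilon^2)$, and Theorem 3.2 bounds $\mathrm{Est}$ and $\mathrm{Prop}$.

*Lower bounds.* For a uniformly random character $\chi$, the labelings $\chi$ and $-\chi$ have parities $1$ and $-1$. If $s\le q-2$, the sampled vectors are linearly independent with probability at least $3/4$. The labels are then uniform in both cases, so no estimator succeeds with probability $9/10$. Hence $\mathrm{Est}_\varepsilon\ge q-1$.

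Next, $N_i(\chi)$ is supported on label pairs with product $\chi(i)$. Distinct characters disagree on more than half the nodes, so their values of $N$ are more than 1 apart. The packing fact gives $\mathrm{Prop}_\varepsilon\ge q-1$.

*Polynomial estimators.* Given the sampled nodes, write the estimator as $\sum_{|S|\le\ell}c_S\prod_{i\in S}x_i$, where $S$ ranges over sets of distinct sampled nodes. Its second moment is at most $9/4$ on each labeling. Averaging over uniform labelings gives $\mathbb E\sum_Sc_S^2\le9/4$.

Its means under $\chi$ and $-\chi$ differ by at least 1. After averaging over $\chi$, this difference is $2\,\mathbb E\sum c_S$, taken over the sets $S$ of odd size that sum to zero. The expected number of these sets is at most $s^\ell/n$. By Cauchy–Schwarz, $1\le3\sqrt{s^\ell/n}$. ∎

### B.5 Proof of Corollary 4.5

Theorem 4.4, with Theorem 3.2, gives the second family. For the first, take $\bar M$ on a perfect matching. Proposition 4.1 gives $s_\varepsilon(\bar M)=O(\sqrt n)$.

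On a matching, distances between values of $N$ are twice the relative Hamming distance. Binary codes of positive rate and the packing fact give $\mathrm{Prop}_{1/4}=\Omega(n)$. If $4C_0\varepsilon\le1/4$, Lemma B.1 gives $D_{4\varepsilon}(\bar M)\ge\mathrm{Prop}_{1/4}/11=\Omega(n)$. Theorem 3.2 supplies the matching bound $D_{4\varepsilon}=O(s_\varepsilon^2)$. ∎

### B.6 Proof of Theorem 4.7

**The instances.** Take a 3-XOR instance $(H,b)$ on $n$ variables, with a large constant $\Delta$. Create $2n$ nodes $(i,\alpha)$, where $\alpha=\pm1$. Replace each $e=\{i,j,l\}\in H$ by the four triples $\{(i,\alpha),(j,\beta),(l,\gamma)\}$ with $\alpha\beta\gamma=b_e$, and let $W$ be uniform on them.

An assignment $x$ labels $(i,\alpha)$ by $\alpha x_i$. The parity of this labeling is the average of $b_e\prod_{i\in e}x_i$ over $e\in H$. With high probability it is $1/2+o(1)$ for the planted assignment. In the null case it is $o(1)$ for an independent uniform $x$.

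**Few labels suffice.** The degrees are asymptotically Poisson with mean $\Delta/2$, and $\kappa_2\to1+2/\Delta$ in probability.

For $u\in[-1,1]^{2n}$, let $\bar u$ be its average and $\tilde u$ the average of $\alpha x_iu_{i,\alpha}$. Put $\rho=1/2$ in the planted case and $\rho=0$ in the null case. Given $x$, the quantity $|H|\,W(u,v,w)$ is a sum of independent terms bounded by 1, each nonzero with probability at most $\Delta/n^2$. Its mean is
$$\mathbb E|H|\cdot\big(\bar u\bar v\bar w+\rho\,\tilde u\tilde v\tilde w+o(1)\big).$$
Apply Bernstein's inequality and a union bound over the $2^{6n}$ triples of sign vectors, and extend by multilinearity. For large enough $\Delta$, with high probability,
$$|W(u,v,w)-\bar u\bar v\bar w-\rho\,\tilde u\tilde v\tilde w|\le1/100\qquad\text{for all }u,v,w\in[-1,1]^{2n}.$$
So for every labeling, $M$ is within $8/100$ of a fixed polynomial in four bounded averages. An estimator with $x$ and $\rho$ built in needs only a constant number $s_0$ of labels. In both cases the instance thus belongs to the stated class with high probability.

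**Simulating the labels.** Suppose an efficient estimator uses $s=o(n^{2/3})$ labels. We are given a 3-XOR instance with density parameter $27\Delta$. From it we produce an instance of the same case with parameter $\Delta$, together with $s$ labels of $x$, up to total variation distance $o(1)$.

*Step 1: expose the edges near the sample.* Draw the $s$ nodes, and let $S$ be their set of variables. Generate the edges of $H$ with at least two variables in $S$. Let $S_1$ be the variables outside $S$ on these edges, and put $R=S\cup S_1$. Then generate all other edges meeting $R$. An edge with exactly one variable in $R$ forms a *link* between its other two variables.

We have $\mathbb E|S_1|=O(s^2/n)$, so $|R|\le2s$ with high probability. On that event, each pair outside $R$ is linked independently with probability $O(s/n^2)$. The following obstructions all have vanishing expected counts.

| Obstruction | Expected count |
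|---|---|
| An edge inside $S$ | $O(s^3/n^2)$ |
| A variable of $S_1$ on two first-round edges | $O(s^4/n^3)$ |
| A second-round edge with two or more variables in $R$ | $O(s^3/n^2)$ |
| A repeated link | $O(s^2/n^2)$ |
| Three distinct links forming a connected graph | $O(s^3/n^2)$ |

Assume none occurs. The links then form a forest on $[n]\setminus R$ whose components have at most three variables.

*Step 2: give these edges signs.* Choose $x_S$ and the signs $b_e$ of the exposed edges uniformly, and choose their noises $\xi_e$ with mean $1/2$, all independently. The equations $b_e=\xi_e\prod_{i\in e}x_i$ determine $x$ on $S_1$, and the product of $x$ over each link. So outside $R$ we have $x_i=\tau_iz_{c(i)}$, with known signs $\tau_i$ and one free sign $z_c$ for each component $c$.

For fixed noises, the map from $x$ to $(x_S,b_{\rm exposed},z)$ is a bijection. An independent uniform $z$ therefore gives exactly the planted law.

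*Step 3: fill in the other edges.* Identify the components with distinct variables of the given instance, and discard constraints involving its other variables. Keep a constraint on components $c,c',c''$ with probability $|c||c'||c''|/27$. Place it on uniformly chosen $i\in c$, $j\in c'$, $l\in c''$, and multiply its sign by $\tau_i\tau_j\tau_l$.

This reproduces the law of the unexposed edges up to $o(1)$. Indeed, there are $O(s)$ links in expectation, so the true model has an unexposed edge with two variables in one component with probability $O(s/n)$. On each triple of distinct components the two laws differ by $O(n^{-4})$, which sums to $O(1/n)$.

**Conclusion.** If the given instance is planted, its hidden assignment supplies $z$. We obtain a planted instance and an independent sample of labels of its planted assignment. If the given instance is null, all output signs are uniform and independent of $x_S$. We then obtain a null instance and labels of an independent uniform assignment.

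Run the estimator and compare the estimated parity with $1/4$. An error of at most $1/5$ in $M$ changes the parity by at most $1/5$. This distinguishes the two cases with advantage $4/5-o(1)$, contradicting Assumption 4.6. ∎
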